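# A Parameter-Free PRPFR Projection Method for Lipschitz Monotone Equations with Optimal Dependence on the Jacobian Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and $L$-Lipschitz, let the starting point be at distance $D$ from its nonempty zero set, and let $M\le L$ be the largest norm of the skew-symmetric part of its Jacobian. The main theorem of Zhou, Wu, and Li on the hybrid PRPFR method asserts that $\liminf\|F(x_k)\|=0$. We keep their direction and projection step and change the construction of the trial point. Under the same assumptions, the new method converges to a solution and reaches residual $\varepsilon$ with $O(\sqrt{LD/\varepsilon}+\sqrt{LM}\,D/\varepsilon)$ evaluations of $F$, plus a logarithmic cost for correcting an initial underestimate of $L$. Under an error bound with constant $\mu$, the same method converges linearly. None of $L,M,D,\mu$ is an input. In sufficiently high dimension, both complexity bounds are optimal up to a constant factor among deterministic methods that use only values of $F$.

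## 1. Introduction

We study the system

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$

where $F$ is Lipschitz continuous with constant $L$ and monotone:

$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \forall x,y\in\mathbb R^n. \tag{2}$$

Write $X^*$ for the solution set and $D=\operatorname{dist}(x_0,X^*)$. Conjugate gradient (CG) methods suit large problems of this kind because they need no Jacobian and store only a few vectors. They choose a trial point $z_k$ on a search line through $x_k$ and then apply the projection step of Solodov and Svaiter [2],

$$x_{k+1}=x_k-\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k). \tag{3}$$

Zhou, Wu, and Li [1] introduced the PRPFR direction, which mixes modified Polak–Ribière–Polyak and Fletcher–Reeves parameters. Their Theorem 1 states that $\liminf\|F(x_k)\|=0$ when $F$ is Lipschitz and $X^*\ne\emptyset$. They also allow a convex constraint, but their iteration does not enforce it, and we omit it.

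More is now known. Kimiaei, Shabani, and Breuß [3] prove an $O(\varepsilon^{-2})$ bound for a large family of CG-type projection methods, and linear convergence under an error bound. Methods based on Halpern's anchoring [4–7] need only $O(LD/\varepsilon)$ evaluations, which is optimal for the class of all $L$-Lipschitz monotone maps. If $F$ is a gradient, $O(\sqrt{LD/\varepsilon})$ evaluations suffice, even when the constants are unknown [8].

These two regimes are the extreme values of the *asymmetry*

$$M=\operatorname*{ess\,sup}_{x}\ \tfrac12\big\|\nabla F(x)-\nabla F(x)^T\big\|\in[0,L]. \tag{4}$$

By Rademacher's theorem, $M$ is defined for every Lipschitz map, so it imposes no new assumption. Measuring the asymmetry of the Jacobian is an old idea [9]. It is relevant to image restoration, where practical denoisers fail to have symmetric Jacobians [10].

Three earlier results are closest to ours.

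- Chen, Lan, and Ouyang [11] accelerate problems of the form "gradient plus monotone map" when the two terms can be evaluated separately.
- Azizian et al. [12] relate linear and local rates to the shape of the Jacobian spectrum.
- Wang and Li [13] treat saddle problems. For $\mu$-strongly convex-concave problems with coupling constant $M$, their bound is $\sqrt{L/\mu}+\sqrt{LM}/\mu$ up to logarithmic factors. Their method uses the two-block structure and known constants.

To our knowledge, the complexity of (1) as a function of $M$, with only values of $F$ available, has not been determined before. Our contributions are the following.

(i) We construct a PRPFR projection method that needs no problem constants and whose whole sequence converges under the assumptions of [1].

(ii) If its initial Lipschitz estimate $\ell_0$ is at most $L$, it reaches residual $\varepsilon$ within
$$O\Big(\sqrt{LD/\varepsilon}+\sqrt{LM}\,D/\varepsilon+\log(4L/\ell_0)\Big)$$
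evaluations. The first two terms are of smaller order than $LD/\varepsilon$ whenever $M\ll L$ and $\varepsilon\ll LD$.

(iii) Under an error bound with constant $\mu\ge\varepsilon/D$, the first two terms improve to
$$\Big(\sqrt{L/\mu}+\sqrt{LM}/\mu\Big)\big(1+\ln(\mu D/\varepsilon)\big).$$

(iv) For every $M\in[0,L]$, we prove matching lower bounds for deterministic methods in high dimension, provided $\varepsilon\le LD/6$ and $\mu\le L/2$.

Section 2 describes the method, and Section 3 proves (i)–(iii). Section 4 proves (iv), and Section 5 concludes.

## 2. Algorithm

We replace the line search by an approximate solution of $F(z)+(z-x_k)/\lambda_k=0$, as in the hybrid projection-proximal method [14]. Three procedures compute this point. They act on *$\sigma$-shifts* of $F$, meaning maps

$$G(u)=F(u)+\sigma u+c,\qquad \sigma>0,\ c\in\mathbb R^n.$$

A $\sigma$-shift is $\sigma$-strongly monotone, has a unique zero, and has asymmetry $M$. The idea is that it behaves like a gradient once $\sigma$ is a large multiple of $M$, and that a computable test detects when $\sigma$ is too small.

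We first recall the direction of [1]. Fix $t>0$. Let $g=G(y)$, let $y_-,g_-,d_-$ come from the preceding accepted step, and put $\eta=g-g_-$. Define

$$\beta^{\rm MPRP}=\frac{\langle g,\eta\rangle}{\max\{t\|d_-\|\|\eta\|,\|g_-\|^2\}},\qquad \beta^{\rm MFR}=\frac{\|g\|^2}{\max\{t\|d_-\|\|g\|,\|g_-\|^2\}},$$

$$\gamma=\frac{\|\eta\|^2}{\langle\eta,y-y_-\rangle+\|\eta\|^2},\qquad \beta=(1-\gamma)\beta^{\rm MPRP}+\gamma\beta^{\rm MFR},$$

$$d=-g+\beta\Big(d_--\frac{\langle g,d_-\rangle}{\|g\|^2}g\Big). \tag{5}$$

We set $\gamma=1$ if $\eta=0$. We set $d=-g$ at a first step and whenever $g$ or $g_-$ vanishes. The constants used below depend only on $t$:

$$\Gamma=\sqrt{1+t^{-2}},\qquad \delta=\frac1{800\Gamma^2},\qquad K=\frac2{\delta^2},\qquad c_0=\frac1{144\Gamma^2K}.$$

All procedures share one estimate $\ell$ of the Lipschitz constant, which is never decreased.

The first procedure couples (5) with Nesterov's acceleration [15], in the manner of [16].

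**Procedure 1.** The input is a $\sigma$-shift $G$ and a point $u$.

*Step 0:* set $w=u$ and $A=0$.

*Step 1:* set $\alpha=1/(2\Gamma^2(\ell+\sigma))$, and let $a>0$ solve $a^2=\alpha(A+a)$. Put $\tau=a/(A+a)$, $y=(1-\tau)u+\tau w$, and $g=G(y)$. Compute $d$ from (5).

*Step 2:* if the inequality
$$-\langle G(y+\alpha d),d\rangle\ge\tfrac12\|g\|^2 \tag{6}$$
fails, double $\ell$ and go to Step 1.

*Step 3:* replace $(u,w,A)$ by $(y+\alpha d,\ w-ag,\ A+a)$. If $\sigma A\ge K$, return $u$. Otherwise go to Step 1.

The second procedure is the accumulative regularization of [17, 8]; see [18] for variational inequalities.

**Procedure 2.** The input is a $\sigma$-shift $G$ and a point $p$.

*Step 0:* set $G_0=G$, $u_0=p$, and $j=0$. Write $\sigma_i=4^i\sigma$.

*Step 1:* obtain $u_{j+1}$ from Procedure 1 with input $(G_j,u_j)$.

*Step 2:* if $j\ge1$ and $\sigma_j\ge\ell$, return $u_j$. Otherwise set $G_{j+1}(u)=G_j(u)+(\sigma_{j+1}-\sigma_j)(u-u_{j+1})$, increase $j$ by one, and go to Step 1.

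The third procedure is an anchored iteration in the spirit of [6, 7]; see also [19]. Its step size $s$ adapts to $M$.

**Procedure 3.** The input is a point $x$ and a number $\lambda>0$.

*Step 0:* set $Q(u)=F(u)+(u-x)/\lambda$, $z=x$, $v=0$, $B=0$, and $s=\lambda$.

*Step 1:* if $B=0$, set $p=x$. Otherwise set
$$\tau=\frac s{2B},\qquad b=2B-\frac s2,\qquad p=(1-\tau)z+\tau(x-bv).$$

*Step 2:* let $G(u)=Q(u)-v+(u-p)/s$. Obtain $z^+$ from Procedure 2 with input $(G,p)$, and put $v^+=Q(z^+)$. If the inequality
$$\|G(z^+)\|\le\tfrac14\|v^+-v\| \tag{7}$$
fails, halve $s$ and go to Step 1.

*Step 3:* replace $(z,v)$ by $(z^+,v^+)$. If $B=0$, set $B=s/2$ and then divide $s$ by $4$. Otherwise add $s/4$ to $B$.

*Step 4:* if $B\ge20\lambda$, return $z$. Otherwise go to Step 1.

**Algorithm 1** (parameter-free PRPFR projection method).

*Step 0:* choose $x_0$, $\varepsilon\ge0$, $t>0$, and $\ell_0>0$. Stop if $F_0=F(x_0)$ has norm at most $\varepsilon$. Starting from $\ell=\ell_0$, double $\ell$ until $\|F(x_0-F_0/\ell)-F_0\|\le\|F_0\|/2$. Set $\lambda_0=1/\ell$ and $k=0$.

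*Step 1:* obtain $z_k$ from Procedure 3 with input $(x_k,\lambda_k)$. If $\|F(z_k)\|\le\varepsilon$, return $z_k$.

*Step 2:* compute $x_{k+1}$ by (3).

*Step 3:* if $k\ge1$ and $\|F(z_k)\|>\|F(z_{k-1})\|/2$, set $\lambda_{k+1}=2\lambda_k$. Otherwise set $\lambda_{k+1}=\lambda_k$. Increase $k$ by one and go to Step 1.

*Remark 1.* Each shift is stored as one scalar and one vector, so the method needs $O(n)$ storage. The direction enters the analysis only through Lemma 1. The gain in complexity comes from the construction of $z_k$.

*Remark 2.* We do not use the step rescaling (23)–(24) of [1], because the rescaled step can violate the line search inequality on which the proof in [1] relies. For $F(\xi_1,\xi_2)=(\xi_1-\xi_2,\xi_1+\xi_2)$ and any $x_0\neq0$, it gives $z_0=x_0-F_0$. Then $F(z_0)$ is nonzero and orthogonal to $F_0$, so (3) returns $x_1=x_0$. Theorem 1 of [1] should therefore be read with that rescaling omitted or safeguarded.

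## 3. Convergence Analysis

Throughout this section, $F$ satisfies (2) and the two assumptions of [1].

**Assumption 1.** $F$ is $L$-Lipschitz on $\mathbb R^n$.

**Assumption 2.** $X^*\ne\emptyset$.

We put $\bar L=\max\{\ell_0,4L\}$. The letter $C$ denotes positive constants that depend only on $t$.

We use a standard fact about resolvents [20, Chapter 23]. If $G:\mathbb R^n\to\mathbb R^n$ is continuous and monotone and $\lambda>0$, then $J=(I+\lambda G)^{-1}$ is defined everywhere, and both $J$ and $I-J$ are nonexpansive. Hence

$$G(u^*)=0\quad\Longrightarrow\quad\|Ju-u^*\|\le\|u-u^*\|\ \text{ and }\ \|u-Ju\|\le\|u-u^*\|. \tag{8}$$

**Lemma 1.** *The direction (5) satisfies $\langle g,d\rangle=-\|g\|^2$ and $\|d\|\le\Gamma\|g\|$. Moreover, $\ell\le\bar L$ at all times.*

*Proof.* Monotonicity gives $\gamma\in[0,1]$, so $|\beta|\|d_-\|\le\|g\|/t$. The bracket in (5) is orthogonal to $g$ and has norm at most $\|d_-\|$. This proves the two properties of $d$. They imply

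$$-\langle G(y+\alpha d),d\rangle\ge\big(1-\alpha(L+\sigma)\Gamma^2\big)\|g\|^2,$$

so (6) holds when $\ell\ge L$. The test in Step 0 of Algorithm 1 holds when $\ell\ge2L$. Thus $\ell$ is doubled only while $\ell<2L$. □

Each doubling of $\ell$ wastes at most two evaluations of $F$, so at most $2\log_2(\bar L/\ell_0)$ are wasted in the whole run. The *cost* of a procedure will mean the number of its remaining evaluations.

The next lemma supplies an approximate potential. It is used only in the analysis.

**Lemma 2.** *Let $G$ be a $\sigma$-shift whose zero has been translated to the origin, and let $f(u)=\int_0^1\langle G(\theta u),u\rangle\,d\theta$. For all $u$ and $y$,*

$$\tfrac\sigma2\|u\|^2\le f(u)\le\langle G(u),u\rangle, \tag{9}$$

$$\langle G(y),u-y\rangle-M\|y\|\|u-y\|\le f(u)-f(y)\le\langle G(u),u-y\rangle+M\|y\|\|u-y\|. \tag{10}$$

*Proof.* Strong monotonicity gives (9). We claim that

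$$\Big|f(u)-f(y)-\int_0^1\langle G(y+\theta(u-y)),u-y\rangle\,d\theta\Big|\le M\|y\|\|u-y\|. \tag{11}$$

Suppose first that $G$ is smooth. Comparing $\nabla f(u)$ with $G(u)=\int_0^1\frac d{d\theta}[\theta G(\theta u)]\,d\theta$ gives

$$\nabla f(u)=G(u)+S(u)u,\qquad S(u)=\int_0^1\theta\big(\nabla G^T-\nabla G\big)(\theta u)\,d\theta .$$

The matrix $S(u)$ is skew-symmetric and has norm at most $M$. For $u_\theta=y+\theta(u-y)$, skew symmetry gives

$$\langle S(u_\theta)u_\theta,u-y\rangle=\langle S(u_\theta)y,u-y\rangle.$$

Integration in $\theta$ proves (11). This computation did not use $G(0)=0$. Mollification does not increase the asymmetry and converges uniformly, so (11) also holds for Lipschitz $G$.

By monotonicity, the integral in (11) lies between $\langle G(y),u-y\rangle$ and $\langle G(u),u-y\rangle$. This proves (10). □

**Lemma 3.** *Procedure 1 terminates at cost at most $C\sqrt{1+\bar L/\sigma}$. Let $u^{\rm in}$ and $u^{\rm out}$ be its input and output, let $G(u^*)=0$, and put $R=\|u^{\rm in}-u^*\|$. If $M\le c_0\sigma$, then*

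$$\|u^{\rm out}-u^*\|\le\delta R,\qquad \|G(u^{\rm in})\|\le6\Gamma^2(\ell+\sigma)R, \tag{12}$$

*where $\ell$ is the estimate at termination.*

*Proof.* A superscript $+$ denotes a value after an accepted step. Since $a^2=\alpha A^+$,

$$\sqrt{A^+}-\sqrt A\ge\frac a{2\sqrt{A^+}}=\frac{\sqrt\alpha}2 .$$

Together with $\alpha\ge1/(2\Gamma^2(\bar L+\sigma))$, this gives the cost bound for every $M$. Also $a\le\alpha+\sqrt{\alpha A}$ and $\alpha\le1/(2\sigma)$, so the final value of $A$ lies in $[K/\sigma,2K/\sigma]$.

Take $u^*=0$ and put $E=Af(u)+\|w\|^2/2$. Inequalities (6) and (10) give

$$f(u^+)\le f(y)-\tfrac\alpha2\|g\|^2+\alpha\Gamma M\|y\|\|g\|.$$

Bound $Af(y)$ by the left inequality in (10), and bound $af(y)$ by (9). Since $A(y-u)=a(w-y)$, we obtain

$$A^+f(y)\le Af(u)+a\langle g,w\rangle+aM\|y\|\|w-y\|.$$

Finally, $\|w^+\|^2=\|w\|^2-2a\langle g,w\rangle+\alpha A^+\|g\|^2$. These three relations and $a\|g\|=\|w^+-w\|$ yield

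$$E^+\le E+aM\|y\|\big(\|w-y\|+\Gamma\|w^+-w\|\big). \tag{13}$$

Let $W\ge R$ be the largest value of $\|w\|$ in the finite run. Since $\alpha=\tau a$,

$$\|u^+\|\le(1-\tau)\|u\|+\tau\|w\|+\tau\Gamma\|w^+-w\|\le(1-\tau)\|u\|+3\tau\Gamma W.$$

By induction, $\|u\|$ and $\|y\|$ never exceed $3\Gamma W$. The last term of (13) is therefore at most $18\Gamma^2aMW^2$. Summing, we find at every step that

$$E\le\frac{R^2}2+\frac{36\Gamma^2KM}{\sigma}W^2\le\frac{R^2}2+\frac{W^2}4.$$

Because $f\ge0$, it follows that $W^2\le2R^2$ and $E\le R^2$. At termination, (9) gives $K\|u^{\rm out}\|^2/2\le R^2$, which is the first part of (12).

At the first accepted step, $y=u^{\rm in}$ and $a=\alpha$. Hence $\alpha\|G(u^{\rm in})\|\le W+R\le3R$, which gives the second part. □

**Lemma 4.** *Procedure 2 terminates at cost at most $C\sqrt{1+\bar L/\sigma}$. If $M\le c_0\sigma$, its output $u$ satisfies $\|G(u)\|\le\sigma R/11$, where $R$ is the distance from $p$ to the zero of $G$.*

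*Proof.* The map $G_j$ is a $\sigma_j$-shift. The final index $m$ is at most $\max\{1,\lceil\log_4(\bar L/\sigma)\rceil\}$. Summing the costs from Lemma 3 over $j\le m$ gives the first claim.

Let $u_j^*$ be the zero of $G_j$, and put $R_j=\|u_j-u_j^*\|$. For $j\ge1$, the point $u_j^*$ is the image of $u_j$ under a resolvent of $G_{j-1}$. By (8) and (12),

$$R_j\le\|u_j-u_{j-1}^*\|\le\delta R_{j-1}.$$

Consequently $R_j\le\delta^jR$ and $\|u_{j+1}-u_j\|\le2\delta^jR$, so $\|u_m-u_j\|\le4\delta^jR$ for $j\le m$. Now

$$G(u_m)=G_m(u_m)-\sum_{j=1}^m(\sigma_j-\sigma_{j-1})(u_m-u_j).$$

Since $\ell\le\sigma_m$ and $m\ge1$, the second part of (12) gives

$$\|G(u_m)\|\le\sigma R\Big(12\Gamma^2(4\delta)^m+3\sum_{j\ge1}(4\delta)^j\Big)\le72\Gamma^2\delta\,\sigma R\le\frac{\sigma R}{11}.\qquad\square$$

Define

$$\mathcal W(\lambda)=\sqrt{\bar L\lambda}+\lambda\sqrt{\bar LM}.$$

The next lemma places no restriction on $M$.

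**Lemma 5.** *Let $\lambda\ge1/\bar L$, and let $\hat x=(I+\lambda F)^{-1}x$. Procedure 3 terminates at cost at most $C\mathcal W(\lambda)$, and its output satisfies*

$$\|\lambda F(z)+z-x\|\le\tfrac1{20}\|x-\hat x\|. \tag{14}$$

*Proof.* Put $\Delta=v^+-v$. The definition of $G$ gives

$$p-z^+=s\Delta+e,\qquad e=-sG(z^+), \tag{15}$$

and (7) says that $\|e\|\le s\|\Delta\|/4$.

*Cost.* Since $s\le\lambda$, the map $G$ is a $\sigma$-shift with $1/s\le\sigma\le2/s$. Suppose that $sM\le c_0$, and let $R$ be as in Lemma 4. Then $\|G(z^+)\|\le2R/(11s)$. By strong monotonicity, $z^+$ is within $R/11$ of the zero of $G$, so $\|p-z^+\|\ge10R/11$. Now (15) gives $\|\Delta\|\ge8R/(11s)$, and (7) holds.

Thus $s$ is halved only when $sM>c_0$. It follows that at all times

$$s\ge s_{\min}:=\tfrac14\min\{\lambda,\ c_0/(2M)\},$$

where $c_0/0=\infty$. Since $\lambda\ge1/\bar L$ and $M\le\bar L$, we have $s\bar L\ge1/C$. A call to Procedure 2 therefore costs at most $C\sqrt{s\bar L}\le Cs\sqrt{\bar L/s_{\min}}$.

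The values of $s$ at rejected calls sum to at most $2\lambda$. Each accepted call increases $B$ by at least $s/4$, and $B\le21\lambda$, so the values at accepted calls sum to at most $84\lambda$. The procedure thus terminates at cost at most $C\lambda\sqrt{\bar L/s_{\min}}\le C\mathcal W(\lambda)$.

*Accuracy.* We show that after every accepted call,

$$\langle v,x-z\rangle\ge B\|v\|^2. \tag{16}$$

At the first accepted call, $p=x$ and $\Delta=v^+$. Then (15) gives $\langle v^+,x-z^+\rangle\ge\frac34s\|v^+\|^2$, which implies (16).

At later calls, $v=Q(z)$ and $s\le B/2$, so $\tau\le1/4$. Put $h=x-z$, $h^+=x-z^+$, and $r=p-z^+$. Then

$$h^+=(1-\tau)h+\tau bv+r,\qquad (1-\tau)(z^+-z)=\tau h^+-\tau bv-r.$$

The first identity and (16) give

$$\langle v,h^+\rangle\ge\big((1-\tau)B+\tau b\big)\|v\|^2+\langle v,r\rangle .$$

The second identity and the monotonicity of $Q$ give

$$\langle\Delta,h^+\rangle\ge b\langle\Delta,v\rangle+\langle\Delta,r\rangle/\tau .$$

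With $B^+=B+s/4$, we have

$$b+s=2B^+,\qquad s/\tau=2B,\qquad (1-\tau)B+\tau b=B+\tfrac s2-\tfrac{\tau s}2\ge B^++\tfrac s8 .$$

Adding the two inequalities and substituting $r=s\Delta+e$ yields

$$\langle v^+,h^+\rangle-B^+\|v^+\|^2\ge\tfrac s8\|v\|^2+\big(B-\tfrac s4\big)\|\Delta\|^2+\langle v+\Delta/\tau,e\rangle .$$

The last term has absolute value at most

$$\tfrac s4\|v\|\|\Delta\|+\tfrac B2\|\Delta\|^2\le\tfrac s8\|v\|^2+\big(\tfrac s8+\tfrac B2\big)\|\Delta\|^2 .$$

Since $B/2\ge3s/8$, inequality (16) is preserved.

Finally, $Q(\hat x)=0$ gives $\langle v,z-\hat x\rangle\ge0$. Hence $B\|v\|^2\le\langle v,x-\hat x\rangle$, and $B\ge20\lambda$ gives (14). □

**Lemma 6.** *Put $\hat x_k=(I+\lambda_kF)^{-1}x_k$ and $R_k=\|x_k-\hat x_k\|$. Then $1/\bar L\le\lambda_0\le3D/\|F_0\|$, and*

$$0.9R_k\le\lambda_k\|F(z_k)\|\le1.1R_k,\qquad R_k\le\operatorname{dist}(x_k,X^*)\le D. \tag{17}$$

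*If $F(z_k)\neq0$, then for all $x^*\in X^*$,*

$$\|x_{k+1}-\hat x_k\|\le0.1R_k,\qquad \|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-0.81R_k^2. \tag{18}$$

*Proof.* Lemma 1 gives $\lambda_0\ge1/\bar L$. Let $u=x_0-\lambda_0F_0$, and let $x^*$ be the solution nearest to $x_0$. Step 0 and monotonicity give

$$\tfrac12\lambda_0\|F_0\|^2\le\langle F(u),x_0-u\rangle\le\langle F(u),x_0-x^*\rangle\le\tfrac32\|F_0\|D,$$

which is the upper bound on $\lambda_0$.

Since $\lambda_k\ge\lambda_0$, Lemma 5 applies at every iteration. By (14) and strong monotonicity, $\|z_k-\hat x_k\|\le R_k/20$. Together with (14), this gives the first part of (17). If $F(z_k)\ne0$, it also gives $\langle F(z_k),x_k-z_k\rangle>0$.

Therefore $x_{k+1}$ is the projection of $x_k$ onto the half-space $\{u:\langle F(z_k),u-z_k\rangle\le0\}$, which contains $X^*$. Hence

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\|x_{k+1}-x_k\|^2 .$$

The point $x_{k+1}$ is also the point of the line $x_k+\mathbb RF(z_k)$ nearest to $z_k$. Comparing it with $x_k-\lambda_kF(z_k)$ and using (14), we get $\|x_{k+1}-z_k\|\le R_k/20$. Thus $\|x_{k+1}-\hat x_k\|\le0.1R_k$ and $\|x_{k+1}-x_k\|\ge0.9R_k$. This proves (18). The second part of (17) follows from (8) and (18). □

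To state the main theorem, let $\mu\ge0$ be any number such that

$$\mu\operatorname{dist}(u,X^*)\le\|F(u)\|\qquad\text{whenever }\operatorname{dist}(u,X^*)\le D. \tag{19}$$

The value $\mu=0$ is always admissible, and we read $1/0$ as $\infty$.

**Theorem 1.** *Let $F$ be monotone, and let Assumptions 1 and 2 hold.*

*(a) If $\varepsilon=0$, then Algorithm 1 either stops at a solution or generates sequences $\{x_k\}$ and $\{z_k\}$ that converge to the same solution. In the latter case, $\|F(x_k)\|\to0$.*

*(b) Let $0<\varepsilon<\|F_0\|$, let $\mu$ satisfy (19), and put $\Lambda=\min\{D/\varepsilon,1/\mu\}$. Then Algorithm 1 returns a point with residual at most $\varepsilon$ after at most*

$$C\Big(\sqrt{\bar L\Lambda}+\Lambda\sqrt{\bar LM}\Big)\Big(1+\ln\frac D{\Lambda\varepsilon}\Big)+2\log_2\frac{\bar L}{\ell_0} \tag{20}$$

*evaluations of $F$, where $C$ depends only on $t$. For $\mu=0$, this bound is*

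$$C\Big(\sqrt{\bar LD/\varepsilon}+\sqrt{\bar LM}\,D/\varepsilon\Big)+2\log_2(\bar L/\ell_0).$$

*Proof.* (a) Suppose that the run is infinite. By (18), $\{x_k\}$ is bounded and $R_k\to0$. Then $\|x_k-z_k\|\le1.05R_k\to0$, and $F(z_k)\to0$ by (17). Hence $F(x_k)\to0$, and some cluster point $x^*$ is a solution. Since $\|x_k-x^*\|$ is nonincreasing, both sequences converge to $x^*$.

(b) We first show that $\lambda_k\le16\Lambda$ at every executed iteration. By Lemma 6 and (19), $\lambda_0\le3\Lambda$. If iteration $k\ge1$ is executed, then

$$\varepsilon<\|F(z_{k-1})\|\le1.1D/\lambda_{k-1},$$

so $\lambda_k\le2.2D/\varepsilon$.

Next suppose that $\mu\lambda_{k-1}\ge4$. By (8), inequality (19) applies at $\hat x_{k-1}$, where $\|F(\hat x_{k-1})\|=R_{k-1}/\lambda_{k-1}$. With (17) and (18), this gives

$$R_k\le\operatorname{dist}(x_k,X^*)\le\Big(\frac1{\mu\lambda_{k-1}}+0.1\Big)R_{k-1}\le0.35R_{k-1}.$$

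Therefore

$$\|F(z_k)\|\le\frac{1.1\cdot0.35}{0.9}\|F(z_{k-1})\|<\tfrac12\|F(z_{k-1})\|,$$

and no doubling occurs at iteration $k$. A doubling at iteration $k$ thus requires $\mu\lambda_{k-1}<4$, and then $\mu\lambda_{k+1}\le4\mu\lambda_{k-1}<16$. This proves $\lambda_k\le16\Lambda$.

Now fix a value $\lambda$ taken by $\{\lambda_k\}$. The iterations that use it are consecutive. The first has residual at most $1.1D/\lambda$. Each later one, except possibly the last, at least halves the residual, and all but the last have residual greater than $\varepsilon$. Their number is therefore at most

$$2+\log_2\frac{16\Lambda}\lambda+\log_2\frac D{\Lambda\varepsilon}.$$

By Lemma 5, each of them costs at most

$$C\mathcal W(\lambda)\le16C\sqrt{\frac\lambda{16\Lambda}}\;\mathcal W(\Lambda).$$

The values of $\lambda$ form a geometric progression with ratio $2$ and do not exceed $16\Lambda$. Summing over them gives the first term of (20). That term also absorbs the two remaining evaluations of Step 0, because $\bar L\Lambda\ge1/3$. The evaluations wasted in doubling $\ell$ give the second term. □

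## 4. Optimality of the Bound

A *deterministic method* chooses each evaluation point as a function of $x_0$ and the values of $F$ already seen. It may know $L,M,D,\mu$, and $\varepsilon$. Its output counts as an evaluation point.

The proof combines Nemirovsky's reduction to polynomials [21] with the use of conformal maps to bound Krylov methods [22]. The hard spectrum is T-shaped.

**Lemma 7.** *Let $0\le M\le L$, $0<\nu\le L/2$, and*

$$\Omega=[0,L/2]\cup[-iM/2,iM/2]\subset\mathbb C.$$

*Every polynomial $q$ of degree at most $N-1$ with $q(0)=1$ satisfies*

$$\max_{\zeta\in\nu+\Omega}|q(\zeta)|\ge\exp\Big(-\frac{4(N-1)\nu}{\sqrt{L(\nu+M)}}\Big)=:\rho_N .$$

*Proof.* Put $m=M/2$. The function $\psi(\zeta)=\zeta\sqrt{1+m^2/\zeta^2}$ maps $\mathbb C\setminus[-im,im]$ conformally onto $\mathbb C\setminus[-m,m]$. It therefore maps $\mathbb C\setminus\Omega$ onto the complement of the segment $[-m,\sqrt{L^2/4+m^2}]$, whose length $\kappa$ is at least $L/2$. The point $\psi(-\nu)$ lies to the left of this segment, at distance

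$$\omega=\sqrt{\nu^2+m^2}-m\le\frac{\nu^2}{\max\{\nu,M\}}\le\frac{2\nu^2}{\nu+M}.$$

Compose $\psi$ with the inverse Joukowski map of the segment. This gives a conformal map $\Phi$ of $\mathbb C\setminus\Omega$ onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and

$$\ln|\Phi(-\nu)|=\operatorname{arcosh}(1+2\omega/\kappa)\le2\sqrt{\omega/\kappa}\le\frac{4\nu}{\sqrt{L(\nu+M)}}.$$

The function $q(\nu+\zeta)/\Phi(\zeta)^{N-1}$ is holomorphic outside $\Omega$, including at infinity, and $|\Phi|\to1$ at $\Omega$. The maximum principle, applied at $\zeta=-\nu$, proves the lemma. □

**Theorem 2.** *Let $L,D>0$, $0\le M\le L$, $0\le\mu\le L/2$, and $0<\varepsilon\le LD/6$. Put $\Lambda=\min\{D/\varepsilon,1/\mu\}$, and let $N$ be a positive integer with*

$$N\le\frac1{32}\Big(\sqrt{L\Lambda}+\Lambda\sqrt{LM}\Big)\Big(1+\ln\frac D{\Lambda\varepsilon}\Big). \tag{21}$$

*For every $n\ge3N$, every $x_0\in\mathbb R^n$, and every deterministic method, there is an affine monotone $L$-Lipschitz map $F$ with the following properties. Its asymmetry is at most $M$, it satisfies (19), its unique zero is at distance $D$ from $x_0$, and $\|F\|>\varepsilon$ at each of the first $N$ evaluation points.*

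*Proof.* Take $x_0=0$ and $\nu=\max\{\mu,\mathrm e\,\varepsilon/D\}\le L/2$.

*The matrix.* The real polynomials of degree at most $N-1$ with $q(0)=1$ form an affine space of dimension $N-1$. The convex coercive function $q\mapsto\max_{\nu+\Omega}|q|^2$ has a minimizer $q^*$ on this space. At $q^*$, zero lies in the convex hull of the gradients of the functions $q\mapsto|q(\zeta)|^2$, where $\zeta$ ranges over the maximizers of $|q^*|$.

By Carathéodory's theorem, $N$ such points $\zeta_i$ suffice, with weights $\pi_i\ge0$ that sum to one. Then $q^*$ also minimizes $\sum_i\pi_i|q(\zeta_i)|^2$. By Lemma 7, this sum is at least $\rho_N^2$ for every $q$ in the space.

Let $H\in\mathbb R^{2N\times2N}$ be block diagonal with blocks

$$\begin{pmatrix}\operatorname{Re}\zeta_i&-\operatorname{Im}\zeta_i\\ \operatorname{Im}\zeta_i&\operatorname{Re}\zeta_i\end{pmatrix},$$

and let $x^\circ$ have blocks $(D\sqrt{\pi_i},0)^T$. Then $\|x^\circ\|=D$, and for every such $q$,

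$$\|Hq(H)x^\circ\|\ge\nu D\rho_N. \tag{22}$$

For an $n\times2N$ matrix $V$ with orthonormal columns, define

$$F(x)=VH(V^Tx-x^\circ)+\nu(x-VV^Tx).$$

Its Jacobian is orthogonally similar to $H\oplus\nu I$. Hence $F$ is $\nu$-strongly monotone and $L$-Lipschitz, with asymmetry at most $M$. It satisfies (19), and its zero is $Vx^\circ$.

*The choice of $V$.* Let $\mathcal K_0=\{0\}$ and $\mathcal K_j=\operatorname{span}\{Hx^\circ,\dots,H^jx^\circ\}$. Suppose that $V$ has been fixed on $\mathcal K_{j-1}$ when the method submits its $j$th point $u_j$. If $\mathcal K_j\ne\mathcal K_{j-1}$, choose a unit vector of $\mathcal K_j$ orthogonal to $\mathcal K_{j-1}$. Let $V$ send it to a unit vector orthogonal to $V\mathcal K_{j-1}$ and to $u_1,\dots,u_j$. After $N$ points, extend $V$ isometrically so that the image of $\mathcal K_N^\perp$ is orthogonal to all $u_j$. These choices are possible because $n\ge3N$.

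By construction, $V^Tu_j\in\mathcal K_{j-1}$, and $F(u_j)$ depends only on the restriction of $V$ to $\mathcal K_j$. Thus each answer is determined when it is requested, and all answers agree with the final map $F$.

*The residual.* We have $V^Tu_j-x^\circ=-q(H)x^\circ$ for a real polynomial $q$ of degree at most $N-1$ with $q(0)=1$. By (22), $\|F(u_j)\|\ge\nu D\rho_N$. This exceeds $\varepsilon$ provided that

$$N\le\frac{\sqrt{L(\nu+M)}}{4\nu}\ln\frac{\nu D}\varepsilon .$$

Since $1/\nu\ge\Lambda/\mathrm e$, we have

$$\frac{\sqrt{L(\nu+M)}}\nu\ge\frac{\sqrt{L\Lambda}+\Lambda\sqrt{LM}}{\sqrt2\,\mathrm e},\qquad \ln\frac{\nu D}\varepsilon\ge\frac12\Big(1+\ln\frac D{\Lambda\varepsilon}\Big).$$

As $8\sqrt2\,\mathrm e<32$, condition (21) is sufficient. □

If $\ell_0\le L$, then $\bar L=4L$. In that case (20) and (21) differ only by a constant factor and the additive term $2\log_2(4L/\ell_0)$.

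## 5. Conclusion

For Lipschitz monotone equations that have a solution, the subsequential guarantee of [1] can be strengthened to full convergence with an optimal evaluation bound by changing how the trial point is built. In the range of Theorem 2, the deterministic dimension-free complexity is

$$\Theta\Big(\big(\sqrt{L\Lambda}+\Lambda\sqrt{LM}\big)\big(1+\ln\tfrac D{\Lambda\varepsilon}\big)\Big),\qquad\Lambda=\min\{D/\varepsilon,1/\mu\},$$

for every asymmetry $M\in[0,L]$. The results are theoretical: the constants were chosen to keep the proofs short and are large, and no numerical experiments are reported.

Three questions remain open here. (i) Can a single-loop CG method with moderate constants attain the same bound? (ii) Does the lower bound hold for randomized methods? (iii) Does the upper bound extend to monotone variational inequalities?

## References

[1] Y. Zhou, Y. Wu, and X. Li, "A new hybrid PRPFR conjugate gradient method for solving nonlinear monotone equations and image restoration problems," *Mathematical Problems in Engineering*, Article ID 6391321, 2020.

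[2] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369, Kluwer, 1998.

[3] M. Kimiaei, S. Shabani, and M. Breuß, "Subspace methods for min-max problems," arXiv:2609.17375, 2026.

[4] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[5] J. Diakonikolas, "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities," *COLT*, 2020.

[6] T. Yoon and E. K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm," *ICML*, 2021.

[7] S. Lee and D. Kim, "Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems," *NeurIPS*, 2021.

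[8] G. Lan, Y. Ouyang, and Z. Zhang, "Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization," arXiv:2310.12139, 2023.

[9] J. H. Hammond and T. L. Magnanti, "Generalized descent methods for asymmetric systems of equations," *Mathematics of Operations Research*, vol. 12, pp. 678–699, 1987.

[10] E. T. Reehorst and P. Schniter, "Regularization by denoising: clarifications and new interpretations," *IEEE Transactions on Computational Imaging*, vol. 5, pp. 52–67, 2019.

[11] Y. Chen, G. Lan, and Y. Ouyang, "Accelerated schemes for a class of variational inequalities," *Mathematical Programming*, vol. 165, pp. 113–149, 2017.

[12] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," *AISTATS*, 2020.

[13] Y. Wang and J. Li, "Improved algorithms for convex-concave minimax optimization," *NeurIPS*, 2020.

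[14] M. V. Solodov and B. F. Svaiter, "A hybrid projection-proximal point algorithm," *Journal of Convex Analysis*, vol. 6, pp. 59–70, 1999.

[15] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Mathematics Doklady*, vol. 27, pp. 372–376, 1983.

[16] Z. Allen-Zhu and L. Orecchia, "Linear coupling: an ultimate unification of gradient and mirror descent," *ITCS*, 2017.

[17] Z. Allen-Zhu, "How to make the gradients small stochastically: even faster convex and nonconvex SGD," *NeurIPS*, 2018.

[18] Y. Ji, G. Lan, and J. Zhu, "Computation of strong solutions to stochastic variational inequalities," arXiv:2609.04188, 2026.

[19] R. Jiang and T. Yoon, "Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems," arXiv:2609.30212, 2026.

[20] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

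[21] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, pp. 153–175, 1992.

[22] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, "From potential theory to matrix iterations in six steps," *SIAM Review*, vol. 40, pp. 547–578, 1998.
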